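# TWO SLOW MODES: SHARP SAMPLE COMPLEXITY FOR CERTIFIED CONTROL WITHOUT COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller fitted to demonstrations generates trajectories that the data never tested. Guarantees for those trajectories usually assume coverage or incremental stability. We show that two slow modes can replace both assumptions, and that three cannot. The data are $N$ independent, exactly recorded expert trajectories of a Lipschitz system, each lasting a constant multiple of the deployment horizon $T$. Suppose a Lyapunov certificate decreases along them with a margin. In the plane, for any initial law on an annulus, every uniformly Lipschitz feedback that reproduces the recorded actions inherits the decrease, except with probability $\widetilde O(T^2/N)$. In dimension $n\ge2$, suppose the candidate closed loops satisfy a rank-two cone condition and the initial law has bounded density strictly inside the cone. The risk is then $\widetilde O(TN^{-1/(n-1)})$. For $T\gtrsim\log N$, this is optimal up to logarithms over all learners and causal controllers. If the closed-loop derivatives and certificate Hessians are also Lipschitz, the factor $T$ disappears, and infinitely long records certify decrease for all time. Without the cone condition, every learner needs $\Omega(e^{(n-2)T})$ episodes on an explicit family in each dimension $n\ge3$. The positive result is topological: recorded trajectories are barriers that the learned flow cannot cross.

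## 1 INTRODUCTION

Can demonstrations alone certify the controller that replaces the demonstrator? A learned Lyapunov function can be checked on expert trajectories, but the replacement follows different ones. Koochakzadeh & Makin (2026) bridge this gap with an *encounter coverage* coefficient supplied by the user. They also show that, for their synthesis rule, even complete expert trajectories cannot establish this coefficient.

The usual alternative is to keep the replacement near the expert trajectory with the same initial state. That requires the expert to forget disturbances. A Lyapunov function does not give this property. Trajectories can be compressed and later pulled apart while the certificate decreases throughout. An error committed between these stages grows exponentially.

We use a different mechanism. If a feedback reproduces the recorded actions, then every demonstration is one of its own trajectories. In a planar flow, its other trajectories cannot cross the demonstrations. They can reach an untested region only through a gap between two demonstrations that later opens wide. Each untested region is reached through few gaps, however strongly errors are amplified.

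The argument survives any number of additional fast modes, provided a spectral gap separates them from two slow ones and the initial law has bounded density inside the slow cone. It gives the optimal rate up to logarithms. A third slow mode makes the problem exponentially hard in the horizon for every learner.

## 2 RELATED WORK

**Certificates and coverage.** Boffi et al. (2021) bound certificate violations on fresh trajectories of the system that generated the data. Koochakzadeh & Makin (2026) treat a replacement controller, with report $O((p+\log K)/(\nu_{\rm enc}N))$ for $p$ drift coefficients, $K$ certificates and coverage $\nu_{\rm enc}$. We adopt their risk and margin. Their lower bounds concern a prescribed quadratic-program architecture. Our controller lies outside that architecture, and our lower bounds allow every causal controller. Unlike model-based pessimism (Uehara & Sun, 2022), our learner fits no dynamics model.

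**Demonstrations and compounding error.** Interaction with the expert controls distribution shift (Ross et al., 2011; Xia et al., 2026). Offline guarantees use incremental stability together with stability constraints (Tu et al., 2022), derivative matching (Pfrommer et al., 2022), spread data (Simchowitz et al., 2025), or action chunking and noise injection (Zhang et al., 2025). Park et al. (2024) use derivative accuracy and hyperbolic shadowing for learned dynamics. Our upper bound needs none of these conditions. Simchowitz et al. (2025) prove exponential lower bounds in discrete time. We borrow their device of hiding small bumps and then amplifying them.

**Geometric and statistical tools.** Trapping by planar orbits is the idea behind the Poincaré–Bendixson theorem. Reduction to the plane through a quadratic cone is due to Smith (1980; 1986). It also underlies inertial manifolds (Mallet-Paret & Sell, 1988) and dominance theory (Forni & Sepulchre, 2019). Counting cubes near a boundary is standard in set estimation (Korostelev & Tsybakov, 1993). The new step is a bound on the complexity of the boundary of the learner's failure set that is only linear in the horizon.

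**Contributions.** We prove:

1. a coverage-free deployment bound for all interpolating feedbacks with two slow modes, under the initial-law and recording conditions of Section 3 (Theorem 1);
2. a lower bound matching its bounded-density rate in $N$ and $T$, up to logarithms, for $T\gtrsim\log N$ (Theorem 2);
3. an exponential lower bound with three or more slow modes (Theorem 3).

## 3 LEARNING FRAMEWORK

**Data and objective.** The plant is $\dot x=f_\star(x)+g(x)u$ on $\mathbb R^n$, with $n\ge2$. Neither $f_\star$ nor $g$ need be known. An expert feedback $u_E$ generates $N\ge2$ independent episodes from initial states $\xi_i\sim D$. Episode $i$ records $(x_i(t),u_i(t),\dot x_i(t))$ exactly on $[0,T_E]$. Corollary 1 treats finitely many records.

Let $\Pi$ be a class of feedbacks. Write $F_E=f_\star+gu_E$ and $F_\pi=f_\star+g\pi$, and let $\phi_t^\pi$ be the flow of $F_\pi$. Fix a decay rate $\lambda>0$ and a margin $m>0$. For a certificate $V$, define

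$$s_\pi(x)=\frac{\nabla V(x)^\top F_\pi(x)+\lambda V(x)}{\|x\|^2},\qquad 
\mathrm{err}_{D,T}(V,\pi)=\mathbb P_{\xi\sim D}\{\exists t\in[0,T]:s_\pi(\phi_t^\pi\xi)>0\}.\tag{1}$$

Outside this event, $V(\phi^\pi_t\xi)\le e^{-\lambda t}V(\xi)$ on $[0,T]$.

An episode *passes* $V$ if the expert's score $s_{u_E}$ is at most $-m$ throughout it. This is observable. Let $\widehat p_V$ be the fraction of episodes that do not pass. A feedback is *consistent* for $V$ if it reproduces all recorded actions of the episodes that pass $V$.

**Assumption 1** (Dynamics and certificates)**.** The fields $F_E$ and $F_\pi$, $\pi\in\Pi$, vanish at the origin and are $\Lambda$-Lipschitz on $\mathbb R^n$, with $\Lambda\ge1$. The library $\mathcal V$ contains $K$ fixed certificates. Each has an $L_V$-Lipschitz gradient and satisfies $\alpha\|x\|^2\le V(x)\le\bar\alpha\|x\|^2$, with $\alpha>0$.

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and $\chi(x)=\|y\|^2-\|z\|^2$.

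**Assumption 2** (Two slow modes)**.** There are $\beta,\kappa>0$ such that, for every $\pi\in\Pi$, the difference $\Delta$ of any two solutions of $\dot x=F_\pi(x)$ satisfies

$$\frac{d}{dt}\chi(\Delta)\ge-2\beta\chi(\Delta)+2\kappa\|\Delta\|^2.\tag{2}$$

For $n=2$ this is automatic, with $\beta=\Lambda+1$ and $\kappa=1$. In higher dimension it follows from a spectral gap. Suppose

$$F_\pi(x)=(0,-Az)+G_\pi(x),\qquad z^\top Az\ge\nu\|z\|^2,\qquad \mathrm{Lip}(G_\pi)\le L<\nu/2.\tag{3}$$

Then $\frac d{dt}\chi(\Delta)\ge-2L\|\Delta\|^2+2\nu\|\Delta_z\|^2$, which is (2) with $\beta=\nu/2$ and $\kappa=\nu/2-L$. Thus the assumption covers a plant with enough internal damping relative to the gains in $\Pi$. It requires no contraction of the slow coordinates.

**Assumption 3** (Initial states)**.** The support of $D$ lies in $\{x:\|x\|\le R,\ \chi(x)\ge r_0^2\}$, with $r_0>0$.

In the plane this set is an annulus. Constants $c,C>0$ depend only on $n,\lambda,m$ and $\Lambda,L_V,\alpha,\bar\alpha,\beta,\kappa,R,r_0$. Their values may change between occurrences.

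## 4 GENERALIZATION GUARANTEES

Fix $\delta\in(0,1)$ and put $\Gamma_N=\log(KN/\delta)/N$.

**Theorem 1** (Deployment guarantee)**.** *Under Assumptions 1–3, there is a constant $C$ with the following property. If $T_E\ge C(1+T)$, then with probability at least $1-\delta$, simultaneously for all $V\in\mathcal V$ and all $\pi\in\Pi$ consistent for $V$,*

$$\mathrm{err}_{D,T}(V,\pi)\le Q_N:=\min\{1,\ 2\widehat p_V+CJ\,\mathcal E_N\}.\tag{4}$$

*Here $J=1+T$ and, for $M\ge1$,*

$$\mathcal E_N=\begin{cases}
M^{\frac{n-2}{n-1}}\,\Gamma_N^{\frac1{n-1}},& n\ge3,\ D\text{ has density at most }M,\\[2pt]
\Gamma_N\log(MN),& n=2,\ D\text{ has density at most }M,\\[2pt]
(1+T)\,\Gamma_N,& n=2,\ D\text{ arbitrary}.
\end{cases}$$

*Suppose also that every $DF_\pi$ and every $\nabla^2V$ is $H$-Lipschitz. Then one may take $J=1+\log(1+H)$, and the first two cases allow $T=T_E=\infty$.*

Soundness does not require a stable expert. If $u_E\in\Pi$ and some library certificate is passed almost surely, a consistent pair with $\widehat p_V=0$ exists. For fixed $M$ and $K$, risk $\epsilon$ then requires only $\widetilde O((T/\epsilon)^{n-1})$ episodes.

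**Algorithm 1** Interpolation and reporting

*Input:* episodes, $\mathcal V$, $\Pi$, $\delta$, and bounds on the constants in Theorem 1.

1. **Select.** Choose $\widehat V$ to minimize $\widehat p_V$.
2. **Fit.** Choose any $\widehat\pi\in\Pi$ consistent for $\widehat V$.
3. **Report.** Return $(\widehat V,\widehat\pi)$ and $Q_N$ from (4).

The basic example is the class $\Pi_{\rm Lip}$ of feedbacks that vanish at zero and whose coordinates are $L_u$-Lipschitz and bounded by caps $U_j$. If $u_E\in\Pi_{\rm Lip}$, Step 2 has the closed form of McShane (1934). Add the record $(0,0)$, take $\inf_{(x',u')}\{u'_j+L_u\|x-x'\|\}$ over the records, and clip to $[-U_j,U_j]$.

**Why the horizon enters linearly.** The learned flow approaches an invariant surface, on which it is planar (Appendix A). The part of this surface relevant up to time $T$ splits into $O(1+T)$ cells on which the score is nearly constant. A cell containing a near-violation misses every passing demonstration. A winding-number argument shows that, from a given small set of initial states, each such cell is reached through at most two gaps between demonstrations (Appendix B). On a local cross-section, the failing states therefore lie in a sample-free set bounded by $O(1+T)$ pieces of dimension $n-2$. Such sets have small probability (Appendix C).

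**Corollary 1** (Approximate interpolation)**.** *In Theorem 1, let $T<\infty$, let $g$ be bounded, and let $u_E\in\Pi=\Pi_{\rm Lip}$. Then (4) also holds for every $\pi\in\Pi$ that matches each recorded action coordinate on the passing episodes to within $ce^{-2\Lambda T}$. In particular, it suffices to interpolate records at time spacing $ce^{-2\Lambda T}$. Here $c$ also depends on $\|g\|_\infty$, $L_u$ and the input dimension.*

**Sharp sample and horizon dependence.** In the lower bounds, the learner knows $g$, $D$ and $V(x)=\|x\|^2$, and receives infinitely long episodes. It may return any randomized causal controller obeying the input cap. That controller may observe the state and its derivative during deployment. The risk is the probability that $\dot V+\lambda V>0$ at some time in $[0,T]$. We take $\lambda=1$ and $m=1/2$.

**Theorem 2** (Minimax rate)**.** *Fix $n\ge2$. For every $N\ge2$ and $T\ge C\log N$, there is a single-input family $\mathfrak P$ satisfying Assumptions 1–3, with $u_E\in\Pi$, bounded initial density, and almost every episode passing $V$, such that*

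$$\inf_{\mathcal A}\sup_{P\in\mathfrak P}\mathbb E\,\mathrm{err}_{D,T}(\mathcal A)\ \ge\ c\,\min\Big\{1,\ \frac{T\,N^{-1/(n-1)}}{\log N}\Big\}.\tag{5}$$

*The density bound, $c$, $C$ and the constants in the assumptions depend only on $n$. The input cap depends on $N$.*

Theorem 1 with $\delta=1/N$ matches (5) up to logarithmic factors.

**Theorem 3** (Three slow modes)**.** *Fix $n\ge3$. For every $T\ge C$, there is a single-input family satisfying Assumptions 1 and 3, with $u_E\in\Pi$ and almost every episode passing $V$, on which every learner has worst-case expected risk at least $1/8$ whenever*

$$N\le c\,e^{(n-2)T}.\tag{6}$$

*The initial law has bounded density and does not depend on $T$. The constants depend only on $n$, and the input cap depends on $T$.*

For $n=3$, the analogue of Assumption 2 with $y\in\mathbb R^3$ is automatic. Theorem 3 therefore shows that the number two in that assumption cannot be increased.

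## 5 DISCUSSION

With two slow modes, demonstrations can certify a replacement even when the expert amplifies disturbances exponentially along every trajectory. The planar version of the construction in Appendix D, which first squeezes and then expands, is such a system.

The guarantee counts episodes, and it relies on precise records. The spacing in Corollary 1 is exponentially small in $T$. Some exponential precision is unavoidable: in the planar construction just mentioned, two instances requiring incompatible actions have records that differ by $e^{-\Omega(T)}$.

For $n\ge3$, the density bound is also necessary (Appendix D.3). We have not optimized the constants, and they can grow exponentially with $n$. For arbitrary planar initial laws, we leave a gap between $T$ and $T^2$.

## A THE SLOW SURFACE

Fix $\pi\in\Pi$ and abbreviate $F=F_\pi$ and $\phi_t=\phi_t^\pi$. The following reduction is classical. We prove it to obtain constants uniform over $\Pi$.

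**Lemma 1.** *There is an invariant graph $\mathcal M=\{(y,\Phi(y)):y\in\mathbb R^2\}$, with $\Phi(0)=0$ and $\mathrm{Lip}(\Phi)\le1-c$, and a continuous map $P:\mathbb R^n\to\mathcal M$ commuting with the flow, such that:*

*(a) $\chi(x)\ge c\|x\|^2$ on $\mathcal M$;*

*(b) $P(x)=P(x')$ implies $\|y-y'\|\le\|z-z'\|$;*

*(c) if $\chi(x)\ge c_0\|x\|^2$ with $c_0>0$, then for $t\ge0$,*
$$\|\phi_tx-\phi_tPx\|\le Cc_0^{-1/2}e^{-2\kappa t}\|\phi_tx\|.$$

*Proof.* For a difference $\Delta$ of solutions, integration of (2) gives

$$e^{2\beta t}\chi(\Delta(t))-e^{2\beta s}\chi(\Delta(s))\ge2\kappa\int_s^te^{2\beta r}\|\Delta(r)\|^2dr\qquad(s\le t).\tag{7}$$

Also, $\|\Delta\|$ changes by a factor of at most $e^\Lambda$ in unit time. Since $\|\Delta\|^2\ge\chi(\Delta)$, (2) implies

$$\|\Delta(t)\|^2\ge\chi(\Delta(t))\ge e^{-2(\beta-\kappa)t}\chi(\Delta(0))\qquad(t\ge0).\tag{8}$$

Suppose $\chi(\Delta(t))\le0$ for all $t\ge0$. Using $\|\Delta\|^2\ge-\chi(\Delta)$ in (2) gives $-\chi(\Delta(t))\le e^{-2(\beta+\kappa)t}\|\Delta(0)\|^2$. Applying (7) on $[t,t+1]$ gives $-\chi(\Delta(t))\ge c\|\Delta(t)\|^2$. Hence, in this case,

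$$\|\Delta(t)\|\le Ce^{-(\beta+\kappa)t}\|\Delta(0)\|.\tag{9}$$

*The graph.* Let $\mathcal M$ consist of all $x$ with $\int_{-\infty}^0e^{2\beta t}\|\phi_tx\|^2dt<\infty$. This set is invariant and contains zero. For two of its points, let $s\to-\infty$ in (7) along a sequence on which $e^{2\beta s}\|\Delta(s)\|^2\to0$. We obtain $\chi(\Delta(0))\ge c\|\Delta(0)\|^2$. This proves (a) and shows that $\mathcal M$ is a $(1-c)$-Lipschitz graph over a subset of the plane.

By (8), the map sending $y$ to the $y$-component of $\phi_s(y,0)$ is injective and proper. It is onto by invariance of domain. Given $y_0$, choose $x_s\in\phi_s(\{z=0\})$ with $y$-component $y_0$. By (7),

$$0\le2\kappa\int_{-s}^0e^{2\beta t}\|\phi_tx_s\|^2dt\le\chi(x_s)\le\|y_0\|^2.$$

Thus $x_s$ is bounded. Any limit point as $s\to\infty$ lies in $\mathcal M$ by Fatou's lemma.

*The projection.* Given $x$ and $s>0$, choose $p_s\in\mathcal M$ so that $\phi_sp_s$ and $\phi_sx$ have the same $y$-component. By (8), $\chi(\phi_tx-\phi_tp_s)\le0$ on $[0,s]$. At time zero, this inequality and $\mathrm{Lip}(\Phi)\le1-c$ give $\|x-p_s\|\le C\|x\|$. A limit point $p$ satisfies the inequality for all $t\ge0$, so (9) gives

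$$\|\phi_tx-\phi_tp\|\le C\|x\|e^{-(\beta+\kappa)t}.\tag{10}$$

By (8), distinct points of $\mathcal M$ cannot approach each other this quickly. Therefore $Px:=p$ is the unique point of $\mathcal M$ approached at this rate, and $P$ commutes with the flow. It is continuous because it is locally bounded and its defining inequalities are closed.

If $Px=Px'$, then (10) and (8) force $\chi(x-x')\le0$. This is (b). Finally, (c) follows from (10) and from (8) applied to $x$ and zero. ∎

## B DEMONSTRATIONS AS BARRIERS

Fix $V$ and a consistent $\pi\in\Pi$. Call an initial state *passing* if its expert episode passes $V$. By uniqueness, each recorded passing episode is an orbit segment of $F$, with $s_\pi\le-m$ along it.

Call $\xi$ *escaping* if $s_\pi(\phi_t\xi)>-m/8$ for some $t\le T$. We will bound the probability of this event, which contains the event in (1).

### B.1 Local geometry

Assumption 1 gives

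$$|s_\pi(x')-s_\pi(x)|\le C\frac{\|x'-x\|}{\|x\|}\quad\text{if }\|x'-x\|\le\tfrac12\|x\|.\tag{11}$$

It also gives $\|F(x)\|\ge c\|x\|$ whenever $s_\pi(x)\le-m/4$. The same facts hold for the expert.

Identify $\mathcal M$ with the plane through $y$. Let $Y$ be the induced planar field, which is $\sqrt2\Lambda$-Lipschitz. Invariance of the graph gives $\|Y\|\ge\|F\|/\sqrt2$ at corresponding points. Write $\bar s$ and $\bar V$ for the restrictions of $s_\pi$ and $V$. The function $\bar s$ obeys a bound of the form (11) for small relative displacements. Along planar orbits, $\frac d{dt}\bar V\le-\frac m4\|y\|^2$ wherever $\bar s\le-m/4$.

The *shadow* of $x$ is the planar orbit $\bar y_x(t)$ corresponding to $\phi_tPx$.

**Planar boxes.** Put $t_*=1/(100\Lambda)$. Suppose $\bar s(b)\le-7m/8$. Let $U$ be the closed disc of radius $a\|b\|$ about $b$. Let $S$ be its diameter perpendicular to $Y(b)$, and let $U^-$ be its closed upstream half. For a sufficiently small constant $a$:

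(i) We have $\bar s\le-3m/4$ on $U$.

(ii) An orbit within $a\|b\|/4$ of $b$ at time $t$ crosses the line through $S$ exactly once in $[t-t_*,t+t_*]$. The crossing is transverse, lies in the interior of $S$, and occurs within $t_*/4$ of $t$.

(iii) An orbit leaving $S$ does not return to $U^-$ as long as $\bar s\le-m/4$ along it.

Indeed, (i) follows from (11). Since $\|Y(b)\|\ge c\|b\|$, the velocity of an orbit through $U$ stays within $\|Y(b)\|/10$ of $Y(b)$ for time $t_*$ in either direction. This gives (ii), and gives (iii) for the first $t_*$ time units. By then $\bar V$ has fallen by $c\|b\|^2$. That exceeds its oscillation $Ca\|b\|^2$ on $U$, and $\bar V$ continues to fall.

**Initial cells.** Choose a large constant $t_0$, and then a small constant $\rho$. Partition the support of $D$ into at most $C$ cells $X$ of diameter at most $\rho/20$. In each cell containing a passing state, fix one such state $x_X$ independently of the sample. Let $X^+$ be the ball of radius $\rho$ about $x_X$. We arrange that $\chi\ge r_0^2/2$ on $X^+$.

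Suppose $X$ contains a passing sample $\xi_1$, and set $b=\bar y_{\xi_1}(t_0+1)$. Lemma 1(c) makes the relative tracking error as small as we wish after $t_0$. Grönwall's inequality makes orbits from $X^+$ relatively as close as we wish until $t_0+2$. Thus the constants can be chosen so that, for all $x\in X^+$,

$$\begin{aligned}
&s_\pi(\phi_tx)\le-7m/8&&(t\le t_0+2),\\
&|s_\pi(\phi_tx)-\bar s(\bar y_x(t))|\le m/8,\qquad \tfrac12\le\frac{\|\bar y_x(t)\|}{\|\phi_tx\|}\le2&&(t\ge t_0),\\
&\|\bar y_x(t_0+1)-b\|\le a\|b\|/4.
\end{aligned}\tag{12}$$

In particular, the shadows of passing samples satisfy $\bar s\le-7m/8$ on $[t_0,T_E]$, so (i)–(iii) apply at $b$.

Let $\theta(x)\in\mathbb R$ be the position on $S$ at which $\bar y_x$ crosses near time $t_0+1$. This function is continuous on $X^+$. By (ii), $\theta(\phi_sx)=\theta(x)$ whenever both points lie in $X^+$ and $|s|\le t_*/4$.

### B.2 Few gaps permit escape

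If $\xi\in X$ escapes, (12) shows that its shadow first reaches $\bar s=-m/4$, after time $t_0$, at some time in $(t_0+2,T]$. Call the point reached its *exit point*.

**Lemma 2.** *The exit points are covered by $CJ$ convex sets that avoid zero, have angular width at most $\pi/3$, and on each of which $\bar s$ oscillates by at most $m/4$. Here $J$ is as in Theorem 1.*

*Proof.* Exit points have norm at most $C$, because $\bar V$ decreases from time $t_0$ until exit. They have norm at least $ce^{-\Lambda T}$. By (11), $C(1+T)$ discs with radius a small multiple of their distance from zero suffice.

Now assume the additional smoothness. Let $A_0=DF(0)$. The linear field $A_0x$ inherits Assumptions 1 and 2. Its surface $\mathcal M_0$ is a linear subspace, the graph of a matrix $\Phi_0$.

For $x\in\mathcal M$, put $x'=\phi_{-t}x$. Lemma 1(a), and Lemma 1(c) for the linear field, give

$$\mathrm{dist}(e^{tA_0}x',\mathcal M_0)\le Ce^{-2\kappa t}\|e^{tA_0}x'\|.$$

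Grönwall's inequality gives $\|x-e^{tA_0}x'\|\le C(t)H\|x\|^2$. Choose $t$ to be a large constant. Then $\|\Phi(y)-\Phi_0y\|/\|y\|$ is as small as we wish on $0<\|y\|\le c/(1+H)$.

Let $s_0$ be the score formed from $A_0$ and the quadratic part of $V$. On this range, $|s_\pi(x)-s_0(x)|\le CH\|x\|$. After decreasing $c$, the function $\bar s(y)$ is within $m/16$ of $s_0(y,\Phi_0y)$. The latter depends only on the angle of $y$ and is $C$-Lipschitz in it.

Hence $C$ punctured sectors cover the small disc. The remaining annulus needs $C(1+\log(1+H))$ discs. ∎

The values of $\theta$ at the passing samples in $X$ divide the real line into open intervals, which we call *gaps*.

**Lemma 3.** *There is a union $O$ of at most $CJ$ gaps that contains $\theta(\xi)$ for every escaping $\xi\in X$.*

*Proof.* Take escaping states $\xi,\xi'\in X$, possibly equal, with exit points in the same set $Z$ of Lemma 2. On $Z$ we have $\bar s\ge-m/2$. Therefore $Z$ misses $U$, and it misses the passing sample shadows on $[t_0,T_E]$.

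Form a closed curve $\mathcal L$ from four pieces:

- the shadow of $\xi$ from $S$ to its exit point;
- the segment in $Z$ joining the two exit points;
- the shadow of $\xi'$, traversed backward to $S$;
- the segment of $S$ joining the two crossings.

The curve need not be simple.

It avoids a disc $Z_0$ about the origin. For finite $T$, this disc can have radius $ce^{-\Lambda T}$, by (12) and the angular width of $Z$. A passing sample shadow has norm at most $Ce^{-\lambda t/2}$ on $[t_0,T_E]$. It therefore enters $Z_0$ by time $T_E\ge C(1+T)$. For $T=T_E=\infty$, any sufficiently small disc serves. Stop each sample shadow when it enters $Z_0$.

From its crossing of $S$ onward, a sample shadow cannot meet either orbit arc of $\mathcal L$. If it did, uniqueness would make it follow that arc to $Z$ before entering $Z_0$. In particular, $\theta(\xi)$ differs from every sample value. The sample shadow also avoids $Z$, and by (iii) it never returns to $S$. Its only possible intersection with $\mathcal L$ is therefore its crossing of $S$.

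Suppose one passing sample crosses between $\theta(\xi)$ and $\theta(\xi')$, and another crosses outside this interval. Start both shadows just before their crossings, in the interior of $U^-$. This interior is connected and, by (iii), misses $\mathcal L$. Thus $\mathcal L$ has the same winding number about the two starting points.

Along the second shadow the winding number does not change. The first shadow crosses $\mathcal L$ once, transversely, at a point near which $\mathcal L$ is a single straight segment. Its winding number changes by one. But both shadows end in the connected set $Z_0$, which misses $\mathcal L$. This is a contradiction.

Consequently, either no sample value lies between $\theta(\xi)$ and $\theta(\xi')$, or all do. The states exiting in $Z$ occupy one gap, or the two unbounded gaps. Sum over the sets $Z$. ∎

### B.3 The boundary of the escaping gaps

Put $v=F_E(x_X)$, so that $\|v\|\ge c$. The fields $F$ and $F_E$ agree at $\xi_1$. For small $\rho$, both are within $\|v\|/10$ of $v$ throughout $X^+$.

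Let $\Sigma$ be the intersection of $X^+$ with the hyperplane perpendicular to $v$ at distance $\rho/10$ downstream of $x_X$. Define

$$\mathcal B=\{x\in\Sigma:\theta(x)\in\partial O\}.$$

**Lemma 4.** *For $0<r\le1$, the set $\mathcal B$ is covered by $CJr^{-(n-2)}$ balls of radius $r$.*

*Proof.* The set $\partial O$ consists of at most $CJ$ sample values. Fix one, $\theta(\xi_i)$. If $x\in\Sigma$ has this value, its shadow crosses $S$ at the same point as that of $\xi_i$. Hence $P\phi_sx=P\xi_i$ for some $|s|\le t_*/2$.

Take two such points $x,x'$, with times $s,s'$. We have $\phi_{s-s'}x-x'=x-x'+(s-s')\bar v$, where the average velocity $\bar v$ satisfies $\|\bar v-v\|\le\|v\|/8$. Since $x-x'$ is perpendicular to $v$,

$$\|x-x'\|\le2\|\phi_{s-s'}x-x'\|\le C\|\phi_sx-\phi_{s'}x'\|\le C\|(\phi_sx)_z-(\phi_{s'}x')_z\|.$$

The last step is Lemma 1(b). The level set is thus a $C$-Lipschitz image of a bounded subset of $\mathbb R^{n-2}$. For $n=2$, it has at most one point. ∎

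## C PROOF OF THE DEPLOYMENT GUARANTEE

**Comparing the two flows.** Both flows carry $X$ to $\Sigma$ inside $X^+$, in time at most $C\rho\le t_*/4$. Let $\psi$ and $\psi_\pi$ be the expert and learner crossing maps. Define the height $h(x)=(x-x_X)^\top v/\|v\|$. The objects $\Sigma$, $\psi$ and $h$ do not depend on the sample.

With height as the independent variable, the transverse coordinates of either flow obey an equation with Lipschitz constant $C$. Distances between two orbits at equal heights therefore change by a bounded factor. In particular,

$$\mathrm{vol}\{\xi\in X:\psi(\xi)\text{ lies in a given ball of radius }r\}\le Cr^{n-1}.\tag{13}$$

Suppose a passing sample $\xi_i\in X$ has $h(\xi_i)\le h(\xi)$. Let $\xi_i'$ be the point on its recorded trajectory at height $h(\xi)$. That trajectory solves both equations, so

$$\|\psi_\pi(\xi)-\psi(\xi_i)\|\le C\|\xi-\xi_i'\|\le C\|\psi(\xi)-\psi(\xi_i)\|.\tag{14}$$

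**The confidence event.** We use the $\epsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $d$, with probability at least $1-\delta$, every member containing none of $N$ independent samples has probability $O((d\log N+\log(1/\delta))/N)$.

For each $V$ and $X$, apply it to the sets

$$\{\xi\in X\text{ passing}:\psi(\xi)\in I,\ h(\xi)<t\},$$

where $I$ is an axis-parallel cube in the hyperplane and $t\in(-\infty,\infty]$. This class has VC dimension at most $2n$. With probability at least $1-\delta/2$, all its sample-free members have probability at most $C\Gamma_N$, simultaneously over $V$ and $X$.

By the multiplicative Chernoff bound, with probability at least $1-\delta/2$, every $V$ also satisfies

$$D\{\xi\text{ not passing}\}\le2\widehat p_V+C\Gamma_N.\tag{15}$$

Work on both events. Neither depends on $\pi$. We may assume $\Gamma_N\le1$.

**Counting by scale.** A cell with no passing sample has passing mass at most $C\Gamma_N$. Consider any other cell. Enclose $\Sigma$ in a half-open cube of side $O(\rho)$ and subdivide it dyadically. Let $I_k(\xi)$ be the cube of generation $k$ containing $\psi(\xi)$.

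Call a passing $\xi\in X$ *preceded at level $k$* if some passing sample $\xi_i\in X$ has $\psi(\xi_i)\in I_k(\xi)$ and $h(\xi_i)\le h(\xi)$. For any one cube, the states not preceded form a sample-free set of the class above. They have mass at most $C\Gamma_N$.

Suppose $\xi$ escapes and is preceded at level $k$ by $\xi_i$. Lemma 3 gives

$$\theta(\psi_\pi(\xi))=\theta(\xi)\in O,\qquad\theta(\psi(\xi_i))=\theta(\xi_i)\notin O.$$

The segment between these two points of $\Sigma$ meets $\mathcal B$. By (14),

$$\mathrm{dist}(\psi(\xi),\mathcal B)\le C2^{-k}.\tag{16}$$

By Lemma 4, at most $CJ2^{k(n-2)}$ cubes of generation $k+1$ contain a point satisfying (16).

Classify passing, escaping states by the first level at which they are not preceded. For any integer $k_*\ge1$, their total mass in $X$ is at most

$$C\Gamma_N+CJ\Gamma_N\sum_{k=0}^{k_*-1}2^{k(n-2)}+D(\mathcal R),\tag{17}$$

where $\mathcal R$ consists of those still preceded at level $k_*$.

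**Bounded density.** By (13), (16) and Lemma 4, $D(\mathcal R)\le CMJ2^{-k_*}$. For $n\ge3$, choose $2^{k_*}$ comparable to $(M/\Gamma_N)^{1/(n-1)}$. For $n=2$, choose it comparable to $MN$. Then (17) is at most $CJ\mathcal E_N$.

**Arbitrary planar laws.** Choose $k_*=\lceil C(1+T)\rceil$. By (14), a state in $\mathcal R$ is within $ce^{-2\Lambda T}$ of a point recorded before time one on a passing episode. That episode has norm at least $ce^{-\Lambda T}$ for the next $T$ time units. Grönwall's inequality and (11) then keep the deployed score below $-m/2$. Hence $\mathcal R$ is empty, and (17) is at most $CJ(1+T)\Gamma_N$.

Sum over the at most $C$ cells and add (15). This proves Theorem 1, with escape in place of violation. ∎

**Proof of Corollary 1.** Let $\eta$ bound the action error on the passing episodes. Define, coordinatewise,

$$\pi'=\mathrm{median}(\pi-\eta,\ u_E,\ \pi+\eta).$$

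Each coordinate is $L_u$-Lipschitz and lies between those of $\pi$ and $u_E$. Thus $\pi'\in\Pi_{\rm Lip}$. It is consistent and differs from $\pi$ by at most $\eta$ in each coordinate.

Their trajectories differ by at most $C\eta e^{\Lambda T}$ and have norm at least $r_0e^{-\Lambda T}$. Their scores therefore differ by at most $C\eta e^{2\Lambda T}\le m/8$. A violation for $\pi$ implies an escape for $\pi'$.

Finally, passing episodes have speed at most $C$. Interpolation at time spacing $\Delta t$ gives $\eta\le CL_u\Delta t$. ∎

## D LOWER BOUNDS

### D.1 A common construction

Write $y=(x_1,x_2)$ and $d=n-2$, and fix $\nu\ge1$. For $x_1>0$, define a clock, a slope and a label by

$$\tau=-\log x_1,\qquad\omega=x_2/x_1,\qquad\zeta=z/x_1^\nu.$$

The plant is

$$\dot y=-(1-\mu)y+x_1(W+Gu)\,e_2,\qquad\dot z=-\nu z,\tag{18}$$

with $\mu=W=G=0$ for $x_1\le0$. Thus $\dot\tau=1-\mu$ and $\dot\omega=W+Gu$. The label is constant while $\mu=0$.

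**Profiles.** Set $\omega_*=1/40$. We use four continuous piecewise linear functions, interpolated linearly between the stated values.

- The hat $b$ is supported on $[0,1]$ and has $b(1/2)=2$, so $\int b=1$.
- The odd function $p$ equals $3\omega$ for $|\omega|\le1/10$ and vanishes for $|\omega|\ge1/5$.
- The function $\mathrm{cut}$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$.
- The even function $q$ equals one for $\omega_*\le|\omega|\le3\omega_*$. It vanishes for $|\omega|\le\omega_*/2$ and for $|\omega|\ge4\omega_*$.

**Hidden signs.** Choose positive integers $\ell,B,k$. Put $\gamma=\omega_*e^{-3\ell}$ and $\omega_j=(j-1)/(20B)$ for $1\le j\le B$. Require $B\gamma\le c_0$, where $c_0\le1/240$ is a small constant.

Divide the label cube $\mathcal Z=[0,e^{-\nu}/(2\sqrt n)]^d$ into $k^d$ equal cubes. On cube $i$, choose a $Ck$-Lipschitz bump $a_i$ with values in $[0,1]$, supported in its interior and equal to one on at least half its volume. For $d=0$, use the single bump $a_1=1$. Given signs $\sigma_{ji}$, define

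$$w(\omega,\zeta)=\gamma\sum_{j,i}\sigma_{ji}\,\mathrm{cut}(80B(\omega-\omega_j))\,a_i(\zeta).$$

**Schedule.** Starting at $\tau=0$, use the following consecutive unit clock windows. In each, $b$ denotes the hat translated to that window. All unspecified values of $\mu,W,G$ are zero.

1. *Squeeze:* $\ell_0$ windows with $W=-bp(\omega)$.
2. *Control:* one window with $G=b$.
3. *Hidden shift:* one window with $W=-bw(\omega,\zeta)$.
4. For each $j=1,\dots,B$, a block consisting of:
   - one centering window with $W=-b\omega_j\,\mathrm{cut}(\omega)$;
   - $\ell$ expanding windows with $W=bp(\omega)$;
   - one test window with $\mu=bq(\omega)/2$;
   - $\ell+1$ windows that undo the expansion and centering by reversing the signs of $W$.

The input cap is $\gamma$, and $\Pi$ consists of all capped, $1$-Lipschitz feedbacks vanishing at zero. The expert is $u_E=\widetilde b(\tau)w(\omega,\zeta)$ for $x_1>0$, and zero otherwise. Here $\widetilde b$ equals one on the control window and falls linearly to zero across the two adjacent windows.

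**Regularity.** The derivatives of $x_1W$ with respect to $x_1$, $x_2$ and $z$ are, almost everywhere,

$$W-\partial_\tau W-\omega\,\partial_\omega W-\nu\zeta^\top\nabla_\zeta W,\qquad\partial_\omega W,\qquad x_1^{1-\nu}\nabla_\zeta W.\tag{19}$$

We have $|\partial_\omega w|\le80B\gamma$ and $\|\nabla_\zeta w\|\le Ck\gamma$. Apart from the label derivatives, all terms in (19) have absolute bounds. So do the derivatives of $\mu y$, and the size and Lipschitz constant of $g=x_1Ge_2$. We control the label derivatives in each application below.

**The expert passes.** Suppose a state enters the control window with $|\omega-\omega_j|\le\gamma/2$ and $\zeta\in\mathcal Z$. The function $w$ does not depend on $\omega$ within $3\gamma$ of $\omega_j$. The expert's displacement is therefore cancelled exactly by the hidden shift.

The expansion multiplies centered slopes of size at most $4\gamma$ by $\omega_*/\gamma$, and it preserves order. At test $j$, the expert has $|\omega|\le\omega_*/2$. At every other test it has $|\omega|\ge4\omega_*$. Thus $\mu=0$ along its trajectory.

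The profiles give $|\omega\dot\omega|\le0.06$ along that trajectory. For $V=\|x\|^2$,

$$\dot V+V\le-\|x\|^2+2x_1^2\omega\dot\omega\le-\tfrac12\|x\|^2.$$

**Lemma 5.** *Draw the signs independently and uniformly. Consider a deployment that enters the control window with $|\omega-\omega_j|\le\gamma/2$ and $a_i(\zeta)=1$. If no training episode has the index pair $(j,i)$, every causal controller violates decrease by test $j$ with probability at least $1/2$. Until a violation, $\dot\tau\ge1/4$.*

*Proof.* Episodes with other indices do not depend on $\sigma_{ji}$. The deployed dynamics do not depend on it before the hidden shift. Hence the offset $X=\omega-\omega_j$ at the end of the control window is independent of this sign, and $|X|\le3\gamma/2$.

Inputs have no further effect. After the hidden shift, the offset is $X-\gamma\sigma_{ji}$. For at least one sign, its magnitude lies in $[\gamma,3\gamma]$. Every completed block restores the slope, so for that sign $q(\omega)=1$ at test $j$.

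The norm of $\zeta$ never increases. In every test window this gives $(2\nu-1)\|z\|^2\le x_1^2/4$. Whenever $\mu\ge3/4$,

$$\dot V+V=(2\mu-1)\|y\|^2-(2\nu-1)\|z\|^2>0.$$

Thus the clock runs at rate at least $1/4$ until a violation. If there is no earlier violation, it reaches $\mu=3/4$ in test $j$. ∎

### D.2 Proof of Theorem 3

Take $\nu=1$, $B=1$ and $\ell_0=\ell=\lfloor T/2\rfloor-3$. Let $(\tau,\omega,\zeta)$ be initially uniform on

$$[-1,0]\times[-\omega_*/2,\omega_*/2]\times\mathcal Z.$$

This law is fixed, has bounded density in $x$, and satisfies Assumption 3. The squeeze brings the slope into $[-\gamma/2,\gamma/2]$.

Choose $k=\lfloor ce^{2\ell}\rfloor$. On the support of $u_E$ we have $x_1\ge e^{-\ell-2}$, so

$$\mathrm{Lip}(u_E)\le Ce^\ell(1+k)\gamma\le1$$

for small $c$ and large $T$. By (19), Assumption 1 holds with constants depending only on $n$.

The violation in Lemma 5 occurs by time $2\ell+6\le T$. A test label lies on a bump plateau with probability at least $1/2$. If $N\le k^d/2$, its cube is absent from the sample with probability at least $1/2$. The risk averaged over signs is therefore at least $1/8$. Finally, $k^d\ge ce^{(n-2)T}$. ∎

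### D.3 Proof of Theorem 2

Take $\ell_0=0$ and $k=\lfloor c_1/\gamma\rfloor$. All dependence on labels now occurs where $x_1\in[e^{-2},e]$. For any fixed $\nu$, a sufficiently small $c_1=c_1(n,\nu)$ bounds the label terms in (19) by one. With $c_0$ also small, it gives $\mathrm{Lip}(u_E)\le1$.

The $y$-component of every $F_\pi$ then has a Lipschitz bound $L_0$ that does not depend on $\nu$. Fix $\nu=2L_0+2$. Condition (3) gives Assumption 2.

For each $j$, give probability $\gamma$ to the uniform law in $(\tau,\omega,\zeta)$ on

$$[-1,0]\times[\omega_j-\gamma/2,\ \omega_j+\gamma/2]\times\mathcal Z.$$

Spread the remaining probability uniformly on the ball of radius $1/4$ about $-e_1$. The dynamics there are $\dot y=-y$, $\dot z=-\nu z$, and the expert passes. The resulting law satisfies Assumption 3 and has a density bound depending only on $n$.

Choose the smallest $\ell\ge1$ for which $\gamma\le\min\{c_0,c_1\}$ and $N\gamma/k^d\le1/2$. Then $\gamma$ is comparable to $N^{-1/(n-1)}$, and $\ell\le C\log N$. Put

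$$B=\big\lfloor\min\{c_0/\gamma,\ c_2T/\ell\}\big\rfloor.$$

For small $c_2$ and $T\ge C\log N$, we have $B\ge1$ and $4(3+B(2\ell+3))\le T$. Every violation supplied by Lemma 5 therefore occurs within the horizon.

Each index pair has probability $\gamma/k^d$, so it is absent from the sample with probability at least $1/2$. The plateaus have total probability at least $B\gamma/2$. By Lemma 5, the risk averaged over signs is at least

$$\frac{B\gamma}{8}\ \ge\ c\,\min\Big\{1,\ \frac{T\,N^{-1/(n-1)}}{\log N}\Big\}.$$

This proves (5). ∎

To see why the density bound is needed for $n\ge3$, use this construction with $B=1$ and $\ell=\lfloor T\rfloor-6$, and put all initial mass on the single thin box. Assumptions 1–3 still hold. The same argument gives risk at least $1/8$ whenever $N\le k^d/2$, and now $k^d\ge ce^{3(n-2)T}$.
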